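\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathcal T}

\title{Efficient estimation of stochastic frontier models\\ with unknown symmetric noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a stochastic frontier model with symmetric noise, the characteristic function of the composed error satisfies a linear identity that does not involve the noise law. We prove that this identity contains all the information on the frontier and the inefficiency parameters, for exponential, half--normal and gamma inefficiency, at every unimodal noise law with finite Fisher information. This yields the semiparametric efficiency bound and an estimator that attains it. In contrast to the symmetric location model, adaptation is never possible with exponential inefficiency. Yet in the normal/exponential and normal/half--normal models the efficiency of the frontier estimator relative to maximum likelihood tends to $0.970$ for small noise and to one for small inefficiency. In the normal/gamma model with unknown shape the latter limit is zero.
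\end{abstract}

\section{Introduction}\label{intro}

In the stochastic frontier model (SFM) of Aigner et al.\ (1977) and Meeusen and van den Broeck (1977), log--output is
\begin{equation}\label{SFM}
Y=\beta+b^\top X+\varepsilon,\qquad \varepsilon=v-u,
\end{equation}
where the log--inputs $X$, the noise $v$ and the inefficiency $u\ge0$ are independent. Write $\varphi_Z=C_Z+iS_Z$ for the characteristic function (CF) of a random variable $Z$. Meintanis and Papadimitriou (2022) test for unit exponential inefficiency by means of the identity
\begin{equation}\label{MP}
S_\varepsilon(t)+tC_\varepsilon(t)=0,\qquad t\in\R,
\end{equation}
and they use a similar identity for gamma inefficiency. They point out that \eqref{MP} does not depend on which symmetric law the noise follows, but they obtain their residuals from a likelihood in which that law is specified. Suppose instead that symmetry is all that is known about $v$. Does the identity then contain \emph{all} the information about the parameters? And how much is lost by not assuming normality?

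Estimation under symmetric noise has a long history. Corrected least squares (COLS; see Olson et al.\ 1980) uses the third moment, and Kopp and Mullahy (1990) use several odd moments. Delaigle and Hall (2016) base deconvolution on the fact that symmetric errors leave the phase of a CF unchanged. Closest to our setting, Florens et al.\ (2020) estimate a frontier under unknown symmetric noise by minimum distance, with a flexible parametric law for $u$. Papadimitriou et al.\ (2022) replace normal noise by stable noise, while Park and Simar (1994) and Ben-Moshe and Genesove (2025) rely on panel data. We know of no efficiency bound, and no efficient estimator, for a single cross section with unknown symmetric noise. When $u$ is absent the answer is classical: the centre of symmetry can be estimated as well as if the noise law were known (Stein 1956, Stone 1975), and a growing number of moment conditions achieves this (Newey 1988).

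We answer the first question affirmatively and the second by exact limits. The main step is Proposition \ref{complete}, which shows that the identity generates the whole orthogonal complement of the noise scores. This is not automatic. The model also requires the deconvolved noise density to be nonnegative, and for some inefficiency laws that produces further moment conditions, even when $\varphi_u$ never vanishes. Section \ref{sec2} contains this result, the efficient estimator, and the impossibility of adaptation in the exponential case. Section \ref{sec3} compares the estimator with normal maximum likelihood and with COLS, on which it improves by an unbounded factor. Section \ref{sec4} concludes, and two proofs are given in Appendices \ref{appA} and \ref{appB}.

\section{Efficient estimation}\label{sec2}

We work with the location model $Y=\beta+\varepsilon$ and return to regressors in Remark \ref{regr}. The noise is symmetric about zero. The inefficiency has a density $q_\eta$ on $(0,\infty)$, with $\eta\in\R^p$. We put $\Theta=(\beta,\eta)$, write $\Theta_0$ for the true value, and let $q=q_{\eta_0}$. The letters $c,C$ denote positive constants that may change from line to line.

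\subsection{The identity for general inefficiency}

Define
\begin{equation}\label{ht}
h_t(y;\Theta)=\operatorname{Im}\{e^{it(y-\beta)}\varphi_u(t;\eta)\},\qquad h_t=h_t(Y;\Theta_0).
\end{equation}
Then $\E(h_t\mid v)=|\varphi_u(t)|^2\sin(tv)$ is odd in $v$, and hence
\begin{equation}\label{id}
\E h_t=C_u(t)S_\varepsilon(t)+S_u(t)C_\varepsilon(t)=0,\qquad t\in\R.
\end{equation}
Up to positive factors, \eqref{id} reduces to \eqref{MP} for the unit exponential law and to $(1-t^2)S_\varepsilon+2tC_\varepsilon=0$ for the standard gamma law of shape two.

In the Hilbert space of square integrable functions of $\varepsilon$, let $\M$ be the closed linear span of $\{h_t:t\in\R\}$, and let $\Pi$ be the orthogonal projection onto $\M$. Let $\T$ be the closure of
\[
\{\E(k(v)\mid\varepsilon):\ k\text{ even},\ \E k^2(v)<\infty\}.
\]
The centred elements of $\T$ are the scores for the unknown noise law. A function $h$ is orthogonal to $\T$ exactly when $\E(h(\varepsilon)\mid v)$ is odd. We use the following conditions.
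\begin{itemize}
\item[(C1)] Either (a) $q$ is a gamma density of any shape $\kappa>0$; or (b) $q$ is positive and locally absolutely continuous on $[0,\infty)$, $q'\le Cq$, and $L(z)=\E e^{-zu}$ has no zero with $\operatorname{Re}z\ge0$.
\item[(C2)] The true noise density $g$ is even, nonincreasing on $[0,\infty)$, and has finite Fisher information for location.
\end{itemize}
In case (b) the positive part of $q'$ is integrable. Hence so is $q'$, the density $q$ is bounded, and
\begin{equation}\label{zL}
zL(z)=q(0)+\int_0^\infty e^{-zx}q'(x)\,dx .
\end{equation}
If $q$ is nonincreasing, this integral has modulus less than $q(0)$ for $z\neq0$, so the condition on zeros holds automatically. Thus (b) covers the exponential and half--normal laws. Condition (C2) covers normal, Laplace, logistic and Student noise, and requires no moments.

\begin{proposition}\label{complete}
Under {\rm(C1)} and {\rm(C2)}, $\M=\T^\perp$.
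\end{proposition}

\begin{proof}
We have seen that $\M\perp\T$, so it suffices to show that every $s\perp\M$ lies in $\T$. We regard $s$ as a function of $Z=-\varepsilon$, whose density is $f=q*g$. Write $\{g>0\}=(-\bar v,\bar v)$ with $\bar v\le\infty$. The density $f$ is bounded and continuous, and it is positive exactly on $(-\bar v,\infty)$. Since $f(x)=\E g(x-u)$,
\begin{equation}\label{mono}
f\text{ is nondecreasing and } f\le g\text{ on }(-\infty,0].
\end{equation}
Functions in a weighted $L^2$ space are understood to vanish where the weight is infinite. We write $\widehat m(t)=\int e^{itx}m(x)dx$, $Jm(x)=m(-x)$ and $D=d/dx$. The idea is to construct a bounded projection of $L^2(1/f)$ onto the solutions of the identity that sends test functions to perturbations of the noise.

\emph{Step 1: inverting the convolution.} Put $\kappa=1$ in case (b). Then
\[
c|1+z|^{-\kappa}\le|L(z)|\le C|1+z|^{-\kappa},\qquad\operatorname{Re}z\ge0.
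\]
This is clear in case (a), and in case (b) it follows from \eqref{zL} and the Riemann--Lebesgue lemma. Thus $Qm=q*m$ is an isomorphism from the Sobolev space $W^{-\kappa,2}(\R)$ onto $L^2(\R)$. With $r=\lceil\kappa\rceil$ we have $Q^{-1}=(1+D)^rB$, where $B$ has the transfer function $1/\{(1+z)^rL(z)\}$, which is bounded and analytic for $\operatorname{Re}z>0$.

Say that an operator $N$ has \emph{lead} $d\ge0$ if, for every $x$, $Nm$ vanishes on $(-\infty,x-d)$ whenever $m$ vanishes on $(-\infty,x)$. The operator $B$ is bounded on $L^2(\R)$, and by the Paley--Wiener theorem $B$ and $Q^{-1}$ have lead $0$.

\emph{Step 2: monotone weights.} If $N$ is bounded on $L^2(\R)$ and has lead $d$, then for every nonincreasing $\omega\ge0$ and $m\in L^2(\R)$,
\begin{equation}\label{weight}
\int (Nm)^2(x)\,\omega(x+d)\,dx\le\|N\|^2\int m^2\omega .
\end{equation}
For $\omega=1_{(-\infty,a)}$ this holds because $Nm=N(m\omega)$ on $(-\infty,a-d)$. The general case follows by integrating over the level sets of $\omega$. From now on $\omega(x)=1/f(x\wedge0)$, which is nonincreasing by \eqref{mono}. As $f$ is bounded, $\omega\le C/f$ and $L^2(1/f)\subset L^2(\R)$.

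\emph{Step 3: the projection.} Fix $0<\delta<\min(\bar v,1)$ and a smooth $\chi$ with $\chi+J\chi=1$ and $\chi=0$ on $[\delta,\infty)$. Put
\[
Rm=\chi\,Q^{-1}m,\qquad Pm=Q(Rm+JRm).
\]
Let $\mu=sf$, which lies in $L^1(\R)\cap L^2(1/f)$. The condition $s\perp\M$ says that $\widehat\mu/\varphi_u$ is real. Hence $Q^{-1}\mu$ is even, and $P\mu=\mu$.

If $m\in C_c^\infty(-\bar v,\infty)$, then $Q^{-1}m$ is smooth and vanishes to the left of the support of $m$. So $Rm+JRm$ is an even element of $C_c^\infty(-\bar v,\bar v)$. It equals $kg$ for a bounded even $k$, and therefore $Pm/f=\E(k(v)\mid Z)\in\T$. Such $m$ are dense in $L^2(1/f)$. Consequently $s=P\mu/f\in\T$, provided that $P$ is bounded on $L^2(1/f)$.

To prove boundedness, take $\zeta\in C_c^\infty(-2,2)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-1,1]$, and split $q$ into $q_0=\zeta q$ and $q_1=q-q_0$.

\emph{Step 4: the contribution of $q_0$.} The function $\widehat q_0$ is the convolution of $\varphi_u$ with a Schwartz function, so it is $O((1+|t|)^{-\kappa})$. Multiplication by $\chi$ is bounded on $W^{-\kappa,2}$. Hence $N_1m=q_0*Rm$ and $N_2m=(Jq_0)*Rm$ define bounded operators on $L^2(\R)$, with leads $0$ and $2$. Moreover
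\[
q_0*(Rm+JRm)=N_1m+JN_2m.
\]
The first term is supported in $(-\infty,3]$, where $1/f\le C\omega$, so it is controlled by \eqref{weight}. The second is supported in $[-\delta,\infty)$, and it is controlled by \eqref{weight} if
\[
f(y)\ge c\,f((2-y)\wedge0),\qquad y\ge-\delta .
\]
For $y\le3$ this follows from continuity and positivity. For $y>3$, unimodality and \eqref{mono} give $f(y)\ge \Pr(2\le u\le3)\,g(y-2)\ge cf(2-y)$.

\emph{Step 5: the contribution of $q_1$.} By Leibniz' rule, $Rm=\sum_{j=0}^rD^jA_j$ with $A_j=\chi_jBm$, where each $\chi_j$ is bounded and supported in $(-\infty,\delta]$. Let $\rho(x)=f(-|x|)$. This weight is even, $\rho\le g$, and $1/\rho\le C\omega$ on $(-\infty,\delta]$. By \eqref{weight}, the norms of $A_j$ and $JA_j$ in $L^2(1/\rho)$ are at most $C\|m\|_{L^2(1/f)}$. For any $A$, the Cauchy--Schwarz inequality gives
\[
(q_1^{(j)}*A)^2\le\big(|q_1^{(j)}|*\rho\big)\big(|q_1^{(j)}|*(A^2/\rho)\big).
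\]
Since $q_1^{(j)}$ is integrable for $j\le r$, it remains to show that $|q_1^{(j)}|*\rho\le Cf$.

In case (a), and for $j=0$ in case (b), this follows from $|q_1^{(j)}|\le Cq$ and $\rho\le g$. For $j=1$ in case (b), we have $q_1'\le Cq$, so $|q_1'|\le2Cq-q_1'$. Also $f'=q(0)g+q'*g$ and unimodality give $|\rho'|\le(q(0)+\|q'\|_1)g$. Therefore
\[
|q_1'|*\rho\le 2C\,q*\rho+q_1*|\rho'|\le C'f. \qedhere
\]
\end{proof}

\begin{rem}
Condition (C1) cannot be replaced by $\varphi_u\neq0$. Let $v$ be normal and let $u$ take the values $0,1,2$ with probabilities $1/6,2/3,1/6$, so that $\varphi_u(t)=e^{it}(2+\cos t)/3$. Every $h_t$ is an odd function of the symmetric variable $\varepsilon+1$. Choose a complex $z$ with $\cos z=-2$. Then $\operatorname{Re}\cos\{z(\varepsilon+1)\}$ is nonzero, square integrable and even in $\varepsilon+1$, and its conditional mean given $v$ is zero. It is thus orthogonal to both $\M$ and $\T$.
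\end{rem}

\subsection{The estimator and the efficiency bound}

For $t$ near zero let $\gamma(t;\Theta)=\beta t-\arg\varphi_u(t;\eta)$. We assume the following about the inefficiency family.
\begin{itemize}
\item[(C3)] $\Theta_0$ is interior to a compact convex parameter set $\mathcal K$. On $\mathcal K$, the first two derivatives of $\varphi_u(t;\eta)$ in $\eta$ are continuous in $(t,\eta)$ and bounded by a polynomial in $|t|$. The family $q_\eta$ is differentiable in quadratic mean (DQM) at $\eta_0$, with score $\dot\ell(u)$ and information $I_u$.
\item[(C4)] If $\gamma(\cdot\,;\Theta)=\gamma(\cdot\,;\Theta_0)$ near zero, then $\Theta=\Theta_0$. If $a^\top\partial_\Theta\gamma(\cdot\,;\Theta_0)=0$ near zero, then $a=0$.
\end{itemize}
These conditions hold for the exponential and half--normal scale families, and for the gamma family with known or unknown shape. For (C4), note that the Taylor coefficients of $\gamma$ give $\beta-\E u$ and the higher odd cumulants of $u$. In the scale families the third cumulant is a positive multiple of the cubed scale. In the gamma family with scale $\theta$, the third and fifth cumulants $(2\kappa\theta^3,24\kappa\theta^5)$ are a diffeomorphic function of $(\kappa,\theta)$.

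Fix $\lambda>0$ and let $H=L^2(\R,e^{-\lambda|t|}dt)$. Write $h(y;\Theta)\in H$ for the function $t\mapsto h_t(y;\Theta)$. Given i.i.d.\ data $Y_1,\dots,Y_n$, put
\[
D_n(\Theta)=\frac1n\sum_{j=1}^nh(Y_j;\Theta).
\]
Then $n\|D_n(\Theta)\|_H^2$ is a statistic of the Meintanis--Papadimitriou type. Let $\widetilde\Theta$ minimize it over $\mathcal K$, and define
\[
\widehat\Gamma=\partial_\Theta D_n(\widetilde\Theta):\R^{p+1}\to H,\qquad
\widehat K=\frac1n\sum_{j=1}^n h(Y_j;\widetilde\Theta)\otimes h(Y_j;\widetilde\Theta).
\]
With a star denoting the adjoint, our estimator is
\begin{equation}\label{est}
\widehat\Theta=\widetilde\Theta-\widehat V\,\widehat\Gamma^*(\widehat K+\alpha_n)^{-1}D_n(\widetilde\Theta),\qquad
\widehat V=\{\widehat\Gamma^*(\widehat K+\alpha_n)^{-1}\widehat\Gamma\}^{-1}.
\end{equation}
Regularized weighting of a continuum of moment conditions is due to Carrasco and Florens (2000). It gives optimality among estimators that use those conditions, and Proposition \ref{complete} turns this into optimality in the SFM.

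\begin{proposition}\label{eff}
Assume {\rm(C3)} and {\rm(C4)}, and let $\alpha_n\to0$ with $n\alpha_n^6\to\infty$.

{\rm(i)} For every symmetric noise law there is a centred square integrable $\tau$ such that
\[
\sqrt n(\widehat\Theta-\Theta_0)=n^{-1/2}\sum_{j=1}^n\tau(Y_j)+o_p(1),\qquad \widehat V\to_p V:=\E\tau\tau^\top .
\]

{\rm(ii)} Suppose that {\rm(C1)} and {\rm(C2)} also hold, and let $\ell=(\ell_\beta,\ell_\eta)$ be the score for $\Theta$ when the noise law is known. Then
\begin{equation}\label{bound}
V^{-1}=\E\{(\Pi\ell)(\Pi\ell)^\top\},\qquad\tau=V\,\Pi\ell,
\end{equation}
and $\tau$ is the efficient influence function in the model with unknown symmetric noise. Thus $\widehat\Theta$ is regular and efficient, and $\mathcal N(0,V)$ is the bound in the convolution and local asymptotic minimax theorems.
\end{proposition}

\begin{proof}
(i) By (C3), $h(y;\Theta)$ and its first two derivatives in $\Theta$ are bounded in $H$, uniformly in $y$ and $\Theta$. Hence $D_n$ converges in probability to its mean, uniformly on $\mathcal K$. We have
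\begin{equation}\label{mean}
\E_{\Theta'}h_t(Y;\Theta)=\varphi_v(t)\operatorname{Im}\{e^{it(\beta'-\beta)}\overline{\varphi_u(t;\eta')}\varphi_u(t;\eta)\},
\end{equation}
which for small $t$ is a positive multiple of $\sin\{\gamma(t;\Theta')-\gamma(t;\Theta)\}$. By (C4), the mean of $D_n$ vanishes only at $\Theta_0$, and $\Gamma=\E\,\partial_\Theta h(Y;\Theta_0)$ is injective. So $\widetilde\Theta$ is consistent. Since $\|D_n(\widetilde\Theta)\|_H\le\|D_n(\Theta_0)\|_H=O_p(n^{-1/2})$, a Taylor expansion gives $\widetilde\Theta-\Theta_0=O_p(n^{-1/2})$. With $h=h(Y;\Theta_0)$ and $K=\E(h\otimes h)$, it follows that $\widehat\Gamma-\Gamma$ and $\widehat K-K$ are $O_p(n^{-1/2})$ in operator norm.

Put $V_\alpha=\{\Gamma^*(K+\alpha)^{-1}\Gamma\}^{-1}$ and $M_\alpha=V_\alpha\Gamma^*(K+\alpha)^{-1}$, and let $\widehat M$ be the sample version of $M_{\alpha_n}$. The matrices $V_\alpha$ decrease to a limit $V$ as $\alpha\downarrow0$, so they stay bounded. The resolvent identity then gives
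\[
\widehat V-V_{\alpha_n}=O_p(\alpha_n^{-2}n^{-1/2}),\qquad \|\widehat M-M_{\alpha_n}\|=O_p(\alpha_n^{-3}n^{-1/2})=o_p(1).
\]
Since $\widehat M\widehat\Gamma=I$ and $\|\widehat M\|=O_p(\alpha_n^{-1})$, expanding $D_n$ about $\widetilde\Theta$ yields
\begin{equation}\label{lin}
\widehat\Theta-\Theta_0=-\widehat M\{D_n(\Theta_0)+O_p(n^{-1})\}=-M_{\alpha_n}D_n(\Theta_0)+o_p(n^{-1/2}).
\end{equation}
Every $M$ with $M\Gamma=I$ satisfies
\[
(M-M_\alpha)(K+\alpha)(M-M_\alpha)^*=M(K+\alpha)M^*-V_\alpha .
\]
Take $M=M_{\alpha'}$ with $\alpha'>\alpha$. The right side is then at most $V_{\alpha'}-V_\alpha$, so $-M_\alpha h$ converges in mean square to some $\tau$. Letting $\alpha\to0$ in the same identity shows that $V\le M_{\alpha'}KM_{\alpha'}^*\le V_{\alpha'}$, whence $\E\tau\tau^\top=V$. Together with \eqref{lin} this proves (i).

(ii) Consider the paths $x\mapsto(\Theta_0+xa,\ (1+xk)g)$, with $k$ bounded, even and centred. By (C2) and (C3), the law of $(\beta+v,u)$ is DQM along them. This property is preserved under measurable maps, and scores are replaced by their conditional expectations (Le Cam and Yang 1988). So the law of $Y$ is DQM with score $a^\top\ell+\E(k(v)\mid\varepsilon)$, where $\ell_\eta=\E(\dot\ell(u)\mid\varepsilon)$. The efficient score is the projection of $\ell$ onto $\T^\perp$, which is $\Pi\ell$ by Proposition \ref{complete}.

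Define $A\phi=\langle\phi,h\rangle_H$ for $\phi\in H$. Then $K=A^*A$, and the range of $A$ is dense in $\M$. Expression \eqref{mean} is antisymmetric in $(\Theta,\Theta')$, so differentiation gives $\Gamma a=-A^*(a^\top\ell)$. By the spectral theorem, $A(A^*A+\alpha)^{-1}A^*\to\Pi$ strongly as $\alpha\to0$. This proves \eqref{bound}, where the information matrix is nonsingular because it dominates $V_1^{-1}$. The last assertions hold for any asymptotically linear estimator with the efficient influence function; see van der Vaart (1998), Theorems 25.20 and 25.21 and Lemmas 25.23 and 25.25.
\end{proof}

\begin{rem}\label{regr}
In model \eqref{SFM}, let $X$ have finite variance and let $\widehat b$ be a $\sqrt n$--consistent slope estimator. Apply \eqref{est} to $Y_j-\widehat b^\top(X_j-\bar X)$. The target becomes $(\beta+b^\top\bar X,\eta)$, whose limit we assume to be interior to $\mathcal K$. Using $\widehat b$ in place of $b$ changes all the sample averages above by $O_p(n^{-1/2})$, uniformly in $\Theta$. At the target it changes $D_n$ by only $O_p(n^{-1})$, because the regressors are centred and independent of the errors. So the limit law is still $\mathcal N(0,V)$, as if the slopes were known.
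\end{rem}

\subsection{The bound for exponential inefficiency}

For exponential inefficiency the projection in \eqref{bound} reduces to a one--dimensional variational problem. Let $f_e$ be the even part of the density $f_\varepsilon$ of $\varepsilon$.

\begin{proposition}\label{expo}
Let $u$ be exponential with mean $\theta$, and assume {\rm(C2)}. Then for $a\in\R^2$,
\begin{equation}\label{var}
a^\top V^{-1}a=\sup_\psi\frac{\big\{\int\psi'\,(a_1g-a_2f_e)\big\}^2}{\int\psi^2g+\theta^2\int(\psi')^2f_e},
\end{equation}
where $\psi$ ranges over the nonzero finite linear combinations of the functions $\sin(tx)$, $t>0$. Moreover $\Pi\ell_\beta\neq\ell_\beta$. Thus at every such noise law, part of the Fisher information is lost by not knowing it.
\end{proposition}

\begin{proof}
The span of the $h_t$ consists of the variables $h=(\psi+\theta\psi')(\varepsilon)$. Integration by parts gives $\E(F+\theta F')(\varepsilon)=\E F(v)$ for bounded $F$ with bounded derivative. Taking $F=\psi^2$ shows that $\E h^2$ is the denominator in \eqref{var}. Differentiating $\E_\Theta(\psi+\theta\psi')(Y-\beta)=0$ and taking $F=\psi'$ gives $\E h\ell_\beta=\int\psi'g$ and $\E h\ell_\theta=-\int\psi'f_e$. Now \eqref{var} follows from \eqref{bound}.

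For the second claim take $\theta=1$, and suppose that $\ell_\beta=-f_\varepsilon'/f_\varepsilon$ is orthogonal to $\T$. Since $f_\varepsilon-f_\varepsilon'=g$ is even and continuous, $f_\varepsilon$ is continuously differentiable and its odd part is $f_e'$. On $(-\bar v,\bar v)$ write $\log f_\varepsilon=\Psi+\Omega$, with $\Psi$ even and $\Omega$ odd.

For even $\xi\in C_c^\infty(-\bar v,\bar v)$, the choice $k=(\xi-\xi'')/g$ shows that $(\xi+\xi')/f_\varepsilon\in\T$. Hence
\[
0=\int(\Psi'+\Omega')(\xi+\xi')=\int(\Psi'-\Omega)\,\xi' .
\]
Every odd test function is of the form $\xi'$, so $\Psi'=\Omega$. The equations $f_e=e^\Psi\cosh\Omega$ and $f_e'=e^\Psi\sinh\Omega$ now give
\[
(\cosh\Omega-1)'=\sinh\Omega-\Omega\cosh\Omega .
\]
On compact subintervals the right side is at most $C(\cosh\Omega-1)$ in absolute value. As $\Omega(0)=0$, Gronwall's inequality gives $\Omega\equiv0$. Then $f_\varepsilon$ is a positive constant on $(-\bar v,\bar v)$. This is impossible, since $f_\varepsilon(x)\le g(x)\to0$ as $x\uparrow\bar v$.
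\end{proof}

\section{Efficiency comparisons}\label{sec3}

The usual benchmark is maximum likelihood with normal noise of unknown variance $\sigma^2$. When the noise is indeed normal, let $V^{N}$ be the $\Theta$--block of the inverse Fisher information of that model, and put
\[
\mathrm{eff}=V^N_{\beta\beta}/V_{\beta\beta}.
\]
The score for $\sigma$ lies in $\T$, so $\mathrm{eff}\le1$.

\subsection{Comparisons for small noise}

Write $\phi$ and $\Phi$ for the standard normal density and distribution function.

\begin{proposition}\label{smallnoise}
Assume {\rm(C1)(b)}, {\rm(C3)}, {\rm(C4)} and $\int_0^\infty(q')^2/q<\infty$. Let $v=\sigma v_1$, where the density $g_1$ of $v_1$ satisfies {\rm(C2)}. Then, as $\sigma\to0$,
\begin{equation}\label{sn}
V_{\beta\beta}\sim\frac{\sigma}{2q(0)\int g_1^2},\qquad V_{\eta\eta}\to I_u^{-1}.
\end{equation}
If $g_1=\phi$, then, with $a_j=\int x^j\phi^2(x)/\Phi(x)\,dx$,
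\begin{equation}\label{97}
\mathrm{eff}\to\frac{1}{\sqrt\pi\,(a_0-a_1^2/a_2)}.
\end{equation}
\end{proposition}

The proof is in Appendix \ref{appA}. Quadrature gives $a_0\approx0.9032$, $a_1\approx-0.5956$ and $a_2\approx1.1035$, so the limit in \eqref{97} is about $0.970$. It is the same for exponential and half--normal inefficiency. By \eqref{sn}, $\eta$ is estimated in the limit as well as if $u$ were observed.

The influence function of COLS, given in \eqref{cols} below, tends to a nonzero cubic polynomial in $u$ as $\sigma\to0$. Its variance therefore stays bounded away from zero, and $\widehat\beta$ improves on COLS by a factor of order $1/\sigma$.

\subsection{Comparisons for small inefficiency}

At the other extreme the answer depends on whether the shape of the inefficiency law is known.

\begin{proposition}\label{smallineff}
Let $v\sim\mathcal N(0,\sigma^2)$, let $\theta$ be the unknown scale parameter of $u$, and let $\theta/\sigma\to0$.

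{\rm(i)} If $u$ is exponential, half--normal, or gamma with known shape, then $\mathrm{eff}\to1$.

{\rm(ii)} If $u$ is gamma with a fixed but unknown shape, then $\mathrm{eff}=O(\theta^2/\sigma^2)$.
\end{proposition}

The proof is in Appendix \ref{appB}. A scale parameter can be read from the third cumulant, which symmetric noise leaves intact. A shape parameter requires one more cumulant. Under normality the fourth is available, whereas under symmetry alone one must go to the fifth.

\section{Conclusions}\label{sec4}

For the standard inefficiency laws, the CF identity behind the tests of Meintanis and Papadimitriou (2022) exhausts the information that symmetry of the noise provides. Minimizing a statistic of their type and taking one weighted step gives an efficient estimator, together with a consistent estimate of its covariance matrix. With exponential or half--normal inefficiency, assuming normality reduces the asymptotic variance of the frontier estimator by about $3\%$ in the small--noise limit and not at all in the small--inefficiency limit. With gamma inefficiency of unknown shape and small scale, nearly all the precision of maximum likelihood comes from that assumption.

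These comparisons concern the two extremes, and we make no claim about the minimum of $\mathrm{eff}$ between them. We have not studied the finite--sample choice of $\alpha_n$. At noise laws outside (C2), Proposition \ref{eff}(i) still applies, but we have not proved optimality there.

\section*{Appendices}
\appendix

In both appendices we replace $v$ by $-v$, which changes neither its law nor $\T$. Thus $Z=-\varepsilon=u+v$ has density $f=q*g$, and $\ell_\beta=f'(Z)/f(Z)$. Norms and inner products are those of square integrable random variables.

\section{Proof of Proposition \ref{smallnoise}}\label{appA}

Let $G_1$ be the distribution function of $v_1$. Let $\mathcal B$ be the class of absolutely continuous $B$ with $B,B'\in L^2(1/g_1)$. It contains $g_1$ and $g_1G_1$. For $B\in\mathcal B$ put $B_\sigma(x)=B(x/\sigma)/\sigma$ and
\[
s_B=\sqrt\sigma\,\frac{q*(B_\sigma)'}{f},\qquad \widetilde s_B=\sqrt\sigma\,\frac{q(0)B_\sigma}{f}.
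\]
Then $\sqrt\sigma\,\ell_\beta=s_{g_1}$, and $s_B\in\T$ if $B$ is odd. Since $q*(B_\sigma)'=q(0)B_\sigma+q'*B_\sigma$, the Cauchy--Schwarz inequality gives
\[
\|s_B-\widetilde s_B\|^2\le\sigma\int\frac{(q')^2}{q}\int\frac{B^2}{g_1}\to0 .
\]
Next, $f(\sigma x)=\int_0^\infty q(\sigma y)g_1(x-y)dy$ is bounded by $\|q\|_\infty$ and converges to $q(0)G_1(x)$. For $\sigma\le1$ it is at least $c\int_{x-1}^xg_1$. As $|B(x)|\le\int_{x-1}^x(|B|+|B'|)$, we obtain
\begin{equation}\label{dom}
\frac{B^2(x)}{f(\sigma x)}\le C\int_{x-1}^x\frac{(|B|+|B'|)^2}{g_1},
\end{equation}
and the right side is integrable in $x$. By dominated convergence, for $A,B\in\mathcal B$,
\begin{equation}\label{inner}
\langle s_A,s_B\rangle=q(0)^2\int\frac{A(x)B(x)}{f(\sigma x)}\,dx+o(1)\to q(0)\int\frac{AB}{G_1}.
\end{equation}
Furthermore,
\begin{equation}\label{cross}
\langle s_B,\ell_\eta\rangle\to0 .
\end{equation}
Indeed, by \eqref{dom} the norm of $\widetilde s_B1\{|Z|>M\sigma\}$ is uniformly small for large $M$. The event $\{|Z|\le M\sigma\}$ has probability $O(\sigma)$, and the variables $|\ell_\eta|^2=|\E(\dot\ell(u)\mid Z)|^2$ are uniformly integrable.

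\emph{The score for $\beta$.} The bounded function $f'$ belongs to $\M$ by Proposition \ref{complete}, because $\E(f'(Z)\mid v)=(Jq*q*g')(v)$ is odd. By \eqref{dom} and dominated convergence,
\[
\sqrt\sigma f'-q(0)s_{g_1G_1}=\{f-q(0)G_1(\cdot/\sigma)\}\,\widetilde s_{g_1}+o(1)=o(1)
\]
in norm. So $s_{g_1G_1}$ is at distance $o(1)$ from $\M$. In the decomposition $g_1=2g_1G_1+g_1(1-2G_1)$ the second term is odd. Hence
\[
\sqrt\sigma\,\Pi\ell_\beta=2s_{g_1G_1}+o(1).
\]
By \eqref{inner}, \eqref{cross} and symmetry of $g_1$,
\begin{equation}\label{bb}
\sigma\|\Pi\ell_\beta\|^2\to4q(0)\int g_1^2G_1=2q(0)\int g_1^2,\qquad \sqrt\sigma\,\langle\Pi\ell_\beta,\Pi\ell_\eta\rangle\to0 .
\end{equation}

\emph{The score for $\eta$.} First consider the case without noise, $Z=u$. If $s\in L^2(q)$ is orthogonal to all the $h_t$, then, as in Steps 1 and 3 of the proof of Proposition \ref{complete}, $Q^{-1}(sq)$ is an even element of $W^{-1,2}$ that vanishes on $(-\infty,0)$. It is therefore a multiple of the point mass at zero, and $s$ is constant. Thus the span of the $h_t$ is dense in the centred elements of $L^2(q)$.

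Each $h$ in this span is a bounded continuous function of $Z$ that does not depend on $\sigma$. For $a\in\R^p$,
\[
a^\top I_ua\ge\|a^\top\ell_\eta\|^2\ge\|\Pi a^\top\ell_\eta\|^2\ge2\E\{h(Z)\,a^\top\dot\ell(u)\}-\E h^2(Z).
\]
Letting $\sigma\to0$ and then taking the supremum over $h$ turns the right side into $a^\top I_ua$. So the covariance matrices of $\ell_\eta$ and $\Pi\ell_\eta$ both tend to $I_u$. The same inequalities and \eqref{bound} show that $I_u$ is nonsingular. With \eqref{bb}, this proves \eqref{sn}.

\emph{The normal model.} Here $\sqrt\sigma\,\ell_\sigma=-s_B$ with $B(x)=x\phi(x)$. By \eqref{inner} and \eqref{cross}, the covariance matrix of $(\sqrt\sigma\,\ell_\beta,\sqrt\sigma\,\ell_\sigma,\ell_\eta)$ tends to the block diagonal matrix with blocks
\[
q(0)\begin{pmatrix}a_0&-a_1\\-a_1&a_2\end{pmatrix}\quad\text{and}\quad I_u .
\]
Thus $V^N_{\beta\beta}\sim\sigma/\{q(0)(a_0-a_1^2/a_2)\}$. Since $2\int\phi^2=1/\sqrt\pi$, \eqref{97} follows. \qed

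\section{Proof of Proposition \ref{smallineff}}\label{appB}

By scaling, take $\sigma=1$. Write $u=\theta u_1$, where $u_1$ has density $p$ and cumulants $c_j$. The Hermite polynomials satisfy $\E\{H_j(v)e^{itv}\}=(it)^je^{-t^2/2}$ and $\E H_j^2(v)=j!$. The score $s$ of a path is determined by the fact that $\E(se^{itZ})$ is the derivative along the path of the CF of $Z=\beta_0-Y$.

(i) With $\bar Z=Z-\E Z$, the influence function of the COLS estimator of $\beta$ is
\begin{equation}\label{cols}
h=-\bar Z+\frac{c_1}{3\theta^2c_3}\big(\bar Z^3-3\bar Z\operatorname{Var}Z-\theta^3c_3\big).
\end{equation}
Its conditional mean given $v$ is odd, so $h\in\M$. Also $\langle h,\ell_\beta\rangle=1$ and $\langle h,\ell_\theta\rangle=0$. Therefore
\begin{equation}\label{up}
V^N_{\beta\beta}\le V_{\beta\beta}\le\|h\|^2\sim\frac{2c_1^2}{3\theta^4c_3^2}.
\end{equation}
For the matching lower bound, move $(\beta,\theta,\sigma^2)$ in the direction $(c_1,1,-2\theta c_2)$. Put
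\[
p_1(x)=\int_x^\infty(y-c_1)p(y)\,dy,\qquad p_2(x)=\int_x^\infty(p_1-c_2p).
\]
Two integrations by parts show that the derivative of the CF is
\[
it\,e^{-t^2/2}\,\E\{(u_1-c_1-it\theta c_2)e^{it\theta u_1}\}=\theta^2(it)^3e^{-t^2/2}\,\widehat p_2(\theta t).
\]
So the score is $s=\theta^2\E\{H_3(v)r(u_1)\mid Z\}$, where $r=p_2/p$ and $\E r(u_1)=c_3/2$. For gamma laws $r(x)=x$, and for the half--normal law $r$ is bounded, so $r(u_1)$ is square integrable.

We claim that $\|\E\{A(v)B(u_1)\mid Z\}\|\to0$ whenever $A(v)$ and $B(u_1)$ are square integrable and $\E B(u_1)=0$. By approximation, we may take $A$ bounded and Lipschitz and $B$ bounded. We may then replace $A(v)$ by $A(Z)$, and the claim follows from
\[
\E\big|\E\{B(u_1)\mid Z\}\big|\le\|B\|_\infty\,\E\int|\phi(x-\theta u_1)-\phi(x)|\,dx\to0 .
\]
Apply the claim with $A=H_3$ and $B=r-c_3/2$. Since $\|H_3(Z)-H_3(v)\|\to0$, we get $\|s\|^2\sim6\theta^4c_3^2/4$. The information inequality $V^N_{\beta\beta}\ge c_1^2/\|s\|^2$ now matches \eqref{up}.

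(ii) Move $(\beta,\kappa,\theta)$ in the direction $(2\theta/3,\,1,\,-\theta/(3\kappa))$. With $z=it\theta$, the logarithmic derivative of the CF of $Z$ is
\[
-\frac{2z}3+\int_0^\infty(e^{zx}-1)\Big(\frac1x-\frac13\Big)e^{-x}dx=\frac{z^2}6-\frac{z^4}{12}+z^5\int_0^\infty e^{zy}\nu(y)\,dy,
\]
by Taylor's formula, where
\[
\nu(y)=\int_y^\infty\frac{(x-y)^4}{24}\Big(\frac1x-\frac13\Big)e^{-x}dx,\qquad y>0.
\]
As $|\nu(y)|\le Ce^{-y}$, the function $r=(\nu*p)/p$ satisfies $|r(x)|\le Cx$. The score is
\[
s=\E\Big\{\frac{\theta^2}6H_2(v)-\frac{\theta^4}{12}H_4(v)\ \Big|\ Z\Big\}+\theta^5\,\E\{H_5(v)r(u_1)\mid Z\}.
\]
Its first term lies in $\T$, so $\|\Pi s\|=O(\theta^5)$. Hence
\[
V_{\beta\beta}\ge\frac{(2\theta/3)^2}{\|\Pi s\|^2}\ge c\,\theta^{-8}.
\]
In the normal model, the third and fourth cumulants of $Z$ are $k_3=2\kappa\theta^3$ and $k_4=6\kappa\theta^4$, and
\[
\beta=\E Y+\frac{9k_3^3}{2k_4^2}.
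\]
The gradient of this expression in $(\E Y,k_3,k_4)$ is $O(\theta^{-3})$, and the influence functions of the sample cumulants have bounded variance. So $V^N_{\beta\beta}=O(\theta^{-6})$, and $\mathrm{eff}=O(\theta^2)$. \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Aigner, D., Lovell, C.A.K., Schmidt, P. (1977). Formulation and estimation of stochastic frontier production function models. \emph{J. Econometrics} 6, 21--37.

Ben-Moshe, D., Genesove, D. (2025). Assignment at the frontier: identifying the frontier structural function and bounding mean deviations. arXiv:2504.19832.

Carrasco, M., Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. \emph{Econometric Theory} 16, 797--834.

Delaigle, A., Hall, P. (2016). Methodology for non-parametric deconvolution when the error distribution is unknown. \emph{J. R. Stat. Soc. B} 78, 231--252.

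Florens, J.-P., Simar, L., Van Keilegom, I. (2020). Estimation of the boundary of a variable observed with symmetric error. \emph{J. Amer. Statist. Assoc.} 115, 425--441.

Kopp, R.J., Mullahy, J. (1990). Moment-based estimation and testing of stochastic frontier models. \emph{J. Econometrics} 46, 165--183.

Le Cam, L., Yang, G.L. (1988). On the preservation of local asymptotic normality under information loss. \emph{Ann. Statist.} 16, 483--520.

Meeusen, W., van den Broeck, J. (1977). Efficiency estimation from Cobb--Douglas production functions with composed error. \emph{Internat. Econom. Rev.} 18, 435--444.

Meintanis, S.G., Papadimitriou, C.K. (2022). Goodness--of--fit tests for stochastic frontier models based on the characteristic function. arXiv:2202.13445.

Newey, W.K. (1988). Adaptive estimation of regression models via moment restrictions. \emph{J. Econometrics} 38, 301--339.

Olson, J.A., Schmidt, P., Waldman, D.M. (1980). A Monte Carlo study of estimators of stochastic frontier production functions. \emph{J. Econometrics} 13, 67--82.

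Papadimitriou, C.K., Meintanis, S.G., Andrade, B.B., Tsionas, M.G. (2022). Specification tests for normal/gamma and stable/gamma stochastic frontier models based on empirical transforms. arXiv:2212.08867.

Park, B.U., Simar, L. (1994). Efficient semiparametric estimation in a stochastic frontier model. \emph{J. Amer. Statist. Assoc.} 89, 929--936.

Stein, C. (1956). Efficient nonparametric testing and estimation. \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.} 1, 187--195.

Stone, C.J. (1975). Adaptive maximum likelihood estimators of a location parameter. \emph{Ann. Statist.} 3, 267--284.

van der Vaart, A.W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\endgroup
\end{document}
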